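# Sharp bounds on the divergence of nearly identical Markov systems via statistical length and entropy production

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speed limits for statistical divergences involve the speeds of two evolving distributions, but not the similarity of the laws that govern them. Here, two master equations on $N\ge 3$ states are compared. They start from the same distribution, and their time dependent rates agree within a factor $e^{\pm\epsilon}$, with $\epsilon\le 1$. One of the two systems is assumed to cover a statistical length at most $L$ and to produce entropy at most $\Sigma>0$. The largest Tsallis divergence of order $0<\alpha<1$ that can then develop is shown to equal $\min\{1,\epsilon^2G^2\}$, up to factors depending only on $N$ and $\alpha$, where
$$G=\ln^{N-3}(e+L)+\ln^{N-2}\big(e+\min\{L,\Sigma\}\big).$$
The duration of the process, the size of the rates, and the number of times they are changed do not enter. The same law gives the largest mutual information between a signal and a weakly coupled sensor without feedback. In this sense, dissipation is worth exactly one internal state. In particular, a three-state sensor must produce entropy exponential in $1/\epsilon$ to acquire a fixed amount of information, while a four-state sensor can acquire it with arbitrarily little dissipation in its unperturbed dynamics.

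**Keywords:** Tsallis divergence, mutual information, temporal Fisher information, entropy production, sensitivity bounds.

## I. Introduction

Temporal Fisher information measures how fast a probability distribution moves, and it limits the rates of change of observables [1–3]. Related limits involve entropy production and activity [4]. Karbowski [5] obtained bounds of both kinds for the divergences between two moving distributions, a true one and its prediction, and for mutual information. In the Markov setting of that work, each distribution has its own master equation. The bounds, however, make no use of how close the two sets of transition rates are. In practice they are often very close, as for a system and a good model of it, or for a sensor with and without a weak signal.

The effect of a small relative error $\epsilon$ in the rates is understood in several situations. Steady states on $N$ states change by at most order $N\epsilon$ [6, 7], in line with the limits on learning by time invariant automata [8]. Time dependent rules escape such limits [9], and their stability is a harder problem [10]. The response inequalities that cover them compare whole trajectories, and bound divergences by $\epsilon^2$ times the total activity [11, 12]. The closest results come from computer science. A clocked $N$-state automaton making $M$ steps can detect a coin bias of order $1/\ln^{N-2}M$, and no smaller [13, 14]. For automata that preserve the uniform distribution, the dependence on $M$ disappears [15]. However, a master equation has no number of steps, and these results say nothing about dissipation.

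This paper asks how far a system must travel, and how much it must dissipate, before a slightly wrong copy of it can become distinguishable from it. Two upper bounds are derived. The first is kinematic and grows as a power of the logarithm of the statistical length. At fixed $N$, it replaces the linear dependence on activity in [11, 12] by a polylogarithmic one. The second is kinematic-thermodynamic, and shows that one power of the logarithm can be gained only by dissipating. Explicit protocols attain the combined bound up to constants, for all lengths and all positive entropy productions. The results concern divergences of order $0<\alpha<1$, and for $N\ge4$ they are shown to fail at $\alpha\ge1$. They do hold for mutual information, where they give the minimal cost of sensing a weak signal.

## II. Preliminaries

### A. Two master equations and their divergences

Consider two distributions on $N\ge3$ states, evolving for $0\le t\le\tau$ according to
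$$\dot p_n=\sum_k(w_{nk}p_k-w_{kn}p_n),\qquad \dot q_n=\sum_k(v_{nk}q_k-v_{kn}q_n). \tag{1}$$
The rates are bounded, piecewise continuous functions of time. Throughout, we assume that $p_n(0)=q_n(0)>0$ for all $n$, and that
$$e^{-\epsilon}v_{nk}(t)\le w_{nk}(t)\le e^{\epsilon}v_{nk}(t),\qquad 0<\epsilon\le1. \tag{2}$$
The ratios $w_{nk}/v_{nk}$ may depend on time. We call $q$ the reference system. The notation $x\lesssim y$ means $x\le Cy$ with $C$ depending only on $N$, and $x\asymp y$ means that $x\lesssim y$ and $y\lesssim x$.

The Chernoff coefficient is $C_\alpha=\sum_np_n^\alpha q_n^{1-\alpha}$, and the Tsallis divergence is $T_\alpha=(C_\alpha-1)/(\alpha-1)$. Both are evaluated at the final time $\tau$. The function $1-C_\alpha$ is concave in $\alpha$ and vanishes at $\alpha=0,1$. Hence, for $0<\alpha<1$,
$$\min\{\alpha,1-\alpha\}\,T_{1/2}\le(1-\alpha)T_\alpha\le T_{1/2}. \tag{3}$$
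It is therefore enough to study $T_{1/2}=\sum_n(\sqrt{p_n}-\sqrt{q_n})^2$.

### B. Statistical length and entropy production

Let $\varphi_{nk}=v_{nk}q_k$ be the reference flux from $k$ to $n$, and let $j_{nk}=\varphi_{nk}-\varphi_{kn}$ be the net current. The temporal Fisher information and the entropy production rate are
$$I_F(q)=\sum_n\frac{\dot q_n^2}{q_n},\qquad \dot S_q=\sum_{n<k}j_{nk}\ln\frac{\varphi_{nk}}{\varphi_{kn}}.$$
We constrain the statistical length [16] and the total entropy production of the reference system:
$$\int_0^\tau\sqrt{I_F(q)}\,dt\le L,\qquad \int_0^\tau\dot S_q\,dt\le\Sigma. \tag{4}$$
The value $\Sigma=\infty$ is allowed. No such constraints are placed on $p$.

The Cauchy-Schwarz inequality, and the inequality between the logarithmic and arithmetic means, give respectively
$$\sum_n|\dot q_n|\le\sqrt{I_F(q)},\qquad \sum_{n<k}\frac{j_{nk}^2}{\varphi_{nk}+\varphi_{kn}}\le\frac{\dot S_q}{2}. \tag{5}$$

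### C. Forecasts of the final state

Fix a state $z$. Let $h_k(t)$ be the probability, under the rates $w$, of ending in $z$ given the state $k$ at time $t$. We call it the forecast. It obeys $\dot h_k=-\sum_nw_{nk}(h_n-h_k)$. Earlier forecasts are averages of later ones, so the interval $[\min_kh_k,\max_kh_k]\subset[0,1]$ can only grow with time.

We average the forecasts with the reference distribution, $\langle f\rangle_t=\sum_kq_kf(h_k)$, and define
$$V(t)=\sum_{nk}\varphi_{nk}|h_n-h_k|,\qquad \mathcal V=\int_0^\tau V\,dt,\qquad \Omega=2\epsilon\mathcal V. \tag{6}$$
Write $B_f(x,y)=f(y)-f(x)-f'(x)(y-x)$. Direct differentiation yields
$$\frac{d\langle f\rangle_t}{dt}=\sum_{nk}\varphi_{nk}B_f(h_k,h_n)+\sum_{nk}q_k(v_{nk}-w_{nk})f'(h_k)(h_n-h_k).$$
By Eq. (2), $|w_{nk}-v_{nk}|\le2\epsilon v_{nk}$. Thus, if $f$ is differentiable at the points $h_k(t)$, with $|f'|\le1$ there, then
$$\Big|\frac{d\langle f\rangle_t}{dt}-\sum_{nk}\varphi_{nk}B_f(h_k,h_n)\Big|\le2\epsilon V(t). \tag{7}$$
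For convex $f$ we have $B_f\ge0$. By smooth approximation, every convex 1-Lipschitz $f$ therefore satisfies
$$\langle f\rangle_s-\langle f\rangle_t\le2\epsilon\int_s^tV\,dt'\qquad(s<t). \tag{8}$$

The mean forecast $\sum_kq_kh_k$ equals $p_z(\tau)$ at $t=0$ and $q_z(\tau)$ at $t=\tau$. Let $\mu$ be its maximum over time, and put $\lambda=\ln(e/\mu)$. Equation (7) with $f(x)=x$ shows that
$$p_z(\tau),\ q_z(\tau)\in[\mu-\Omega,\ \mu]. \tag{9}$$
The problem is thus reduced to bounding $\mathcal V$.

To separate large jumps of the forecast from small ones, we use the Huber function. For $0<\delta\le1$ it is
$$\chi_\delta(x)=\begin{cases}x^2/(2\delta),&|x|\le\delta,\\ |x|-\delta/2,&|x|>\delta,\end{cases}$$
and we set $\chi_0(x)=|x|$. Let $\chi_{\delta,a}(x)=\chi_\delta(x-a)$, and write $B_a$ for $B_f$ with $f=\chi_{\delta,a}$. Since $\chi_\delta'(x)$ is $x/\delta$ truncated to $[-1,1]$, we have
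$$\begin{aligned}&0\le B_a(x,y)\le2\chi_\delta(y-x),\qquad B_x(x,y)=\chi_\delta(y-x),\\ &B_a(x,y)+B_a(y,x)\ge\chi_\delta(y-x)\quad\text{if }x\le a\le y.\end{aligned} \tag{10}$$
The last line holds because its left side equals $(y-x)[\chi_\delta'(y-a)-\chi_\delta'(x-a)]$, which is at least $(y-x)\min\{1,(y-x)/\delta\}$.

## III. Kinematic bound on the divergences

### A. Large jumps of the forecast

Jumps larger than $\delta$ are measured by
$$K_\delta=\int_0^\tau\sum_{nk}\varphi_{nk}\,\chi_\delta(h_n-h_k)\,dt.$$
The forecast takes at most $N$ values at any moment. As shown in Appendices A–C, this implies
$$K_\delta\lesssim\ln^{N-2}(e/\delta)\,(\mu\lambda+\Omega). \tag{11}$$
Neither $\tau$ nor the size of the rates appears in this estimate.

### B. Small jumps of the forecast

Small jumps are controlled by the statistical length. The argument extends the potential method of [15] to a nonuniform and moving distribution. For each nonempty proper subset $S$ of states, let $q_S=\sum_{n\in S}q_n$ and
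$$F_S^\delta(t,a)=\langle\chi_{\delta,a}\rangle_t+a(2q_S-1),\qquad U_S^\delta(t)=\min_{a\in\mathbb R}F_S^\delta(t,a).$$
The function $F^\delta_S$ is convex in $a$ and has a minimizer in $[-1,2]$. Hence $U_S^\delta$ and $U_S^0$ are Lipschitz in time. Moreover, $0\le U_S^0-U_S^\delta\le\delta/2$.

If $a$ minimizes $F_S^0$, then some $a'$ with $|a'-a|\le\delta$ minimizes $F_S^\delta$. Indeed, the slope of $F_S^\delta$ at $a+\delta$ is at least the right slope of $F_S^0$ at $a$. Likewise, its slope at $a-\delta$ is at most the left slope of $F^0_S$ at $a$.

Take a time at which the rates are continuous and all $U_S^0,U_S^\delta$ are differentiable. For $s<t$ we have $U_S^0(t)-U_S^0(s)\ge F_S^0(t,a)-F_S^0(s,a)$, so Eq. (8) gives
$$\dot U_S^0\ge2a\dot q_S-2\epsilon V. \tag{12}$$
The differentiable function $F_S^\delta(\cdot,a')$ touches $U_S^\delta$ from above at $t$, so Eqs. (7) and (10) give
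$$\dot U_S^\delta\le2a'\dot q_S+2\epsilon V+2\sum_{nk}\varphi_{nk}\chi_\delta(h_n-h_k). \tag{13}$$

For some sets, Eq. (12) can be improved. Consider a gap between two consecutive distinct forecast values, and let $S$ consist of the states above it. The midpoint $a$ of the gap minimizes $F_S^0$, and Eq. (7) applies to $f(x)=|x-a|$. A jump $k\to n$ across the gap has $B_f=2|h_n-a|$, which is at least the width of the gap. Thus the right side of Eq. (12) gains the width times the total flux across the gap. Summed over all gaps, these gains equal $V(t)$.

We now subtract Eq. (13) from Eq. (12), sum over $S$, and integrate over time. Since $2|\dot q_S|\le\sum_n|\dot q_n|$, Eqs. (4) and (5) lead to
$$\mathcal V\le2^N\big[2K_\delta+2\Omega+\delta(L+1)\big]. \tag{14}$$

### C. The resulting bound

Choose $\delta=\mu/(e+L)$, so that $\ln(e/\delta)=\lambda+\ln(e+L)$. Equations (11) and (14) give
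$$\mathcal V\lesssim(\Gamma+\lambda^{N-2})(\mu\lambda+\Omega), \tag{15}$$
with $\Gamma=\ln^{N-2}(e+L)$. We claim that Eq. (15), for any $\Gamma\ge1$, implies
$$\big|p_z(\tau)^{1/4}-q_z(\tau)^{1/4}\big|\lesssim\epsilon\Gamma. \tag{16}$$

This is trivial if $\epsilon\Gamma$ exceeds a small constant $c_N$, and it follows from Eq. (9) if $\mu\le\epsilon^4$. In the remaining case, $\epsilon\le c_N$ and $\lambda\le\ln(e/\epsilon^4)$. For small enough $c_N$, the term containing $\Omega=2\epsilon\mathcal V$ can then be absorbed into the left side of Eq. (15). We obtain
$$\Omega\lesssim\epsilon\Gamma\mu\lambda^{N-1}\lesssim\epsilon\Gamma\mu^{3/4}.$$
By Eq. (9) and the inequality $1-x^{1/4}\le1-x$ on $[0,1]$, the left side of Eq. (16) is at most $\Omega/\mu^{3/4}$. This proves the claim.

Finally, $|\sqrt{p_z}-\sqrt{q_z}|\le2|p_z^{1/4}-q_z^{1/4}|$. Summing the squares over $z$ yields
$$T_{1/2}\lesssim\epsilon^2\ln^{2(N-2)}(e+L). \tag{17}$$
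This is the first main result. Errors in the rates accumulate only as the reference distribution moves, and then only polylogarithmically in the distance it covers.

The derivation uses $L$ only as an upper bound on $\int\sum_n|\dot q_n|\,dt$. In terms of the total activity $\mathcal A=\int\sum_{nk}\varphi_{nk}\,dt$, that integral is also at most $2\mathcal A$ and at most $\sqrt{2\Sigma\mathcal A}$ [4, 5]. Either quantity can replace $L$ in Eq. (17) and in the upper bounds below.

## IV. Kinematic-thermodynamic bound

Next, we isolate the part of each flux that is balanced by the reverse flux:
$$K^{\rm s}_\delta=\int_0^\tau\sum_{nk}\min\{\varphi_{nk},\varphi_{kn}\}\,\chi_\delta(h_n-h_k)\,dt.$$
This part obeys Eq. (11) with one logarithm fewer (Appendix C):
$$K_\delta^{\rm s}\lesssim\ln^{N-3}(e/\delta)\,(\mu\lambda+\Omega). \tag{18}$$
The remainder is carried by the net currents,
$$K_\delta-K_\delta^{\rm s}\le\int_0^\tau\sum_{n<k}|j_{nk}||h_n-h_k|\,dt.$$

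For finite $\Sigma$, introduce a second scale $\eta=\mu/(e+\Sigma)$. The terms with $|h_n-h_k|\ge\eta$ contribute at most $2K_\eta$. By the Cauchy-Schwarz inequality and Eq. (5), the other terms contribute at most $\sqrt{\Sigma/2}\sqrt{\eta\mathcal V}$. Therefore
$$K_\delta\le K_\delta^{\rm s}+2K_\eta+\sqrt{\mu\mathcal V}. \tag{19}$$

Insert this into Eq. (14), again with $\delta=\mu/(e+L)$. The square root is absorbed by means of $C\sqrt{\mu\mathcal V}\le(\mathcal V+C^2\mu)/2$. Using Eq. (18), and Eq. (11) at scale $\eta$, we recover Eq. (15), now with
$$\Gamma=\ln^{N-3}(e+L)+\ln^{N-2}(e+\Sigma).$$
We use this estimate when $\Sigma<L$, and that of Sec. III otherwise. With the gain
$$G=\ln^{N-3}(e+L)+\ln^{N-2}\big(e+\min\{L,\Sigma\}\big), \tag{20}$$
the outcome is
$$\max_z\big|p_z(\tau)^{1/4}-q_z(\tau)^{1/4}\big|\lesssim\epsilon G,\qquad T_{1/2}\lesssim\min\{1,\epsilon^2G^2\}. \tag{21}$$

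This is the second main result, and by Eq. (3) it covers every $T_\alpha$ with $0<\alpha<1$. For $N=3$, entropy production alone limits the divergence, however far the system travels. For larger $N$, bounded entropy production lowers the exponent of $\ln L$ in the gain from $N-2$ to $N-3$.

## V. Sharpness of the bounds: nested separation protocols

The protocols below use the nested AND-OR amplification known for circuits and automata [13, 17]. We implement it with controlled length and dissipation.

### A. Elementary strokes

In a stroke, only one pair of states $a,b$ is connected, and the fraction $f=q_b/(q_a+q_b)$ changes monotonically. Its statistical length is
$$\sqrt{q_a+q_b}\int\frac{|df|}{\sqrt{f(1-f)}}\le\pi\sqrt{q_a+q_b}. \tag{22}$$

A *quasistatic stroke* has $v_{ba}=\gamma\sigma(t)$ and $v_{ab}=\gamma[1-\sigma(t)]$. Here $\sigma$ moves linearly, in unit time, from the current value of $f$ to a target $\sigma_1\in(0,1)$. Then $\dot f=\gamma(\sigma-f)$, so $f$ is monotone and $|\sigma-f|\le1/\gamma$. The entropy production thus tends to zero as $\gamma\to\infty$.

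If $w_{ba}=e^\theta v_{ba}$ and $w_{ab}=v_{ab}$, the final ratio $p_b/p_a$ tends to $e^\theta\sigma_1/(1-\sigma_1)$, whatever its initial value. In particular, for $\theta=0$ and $\sigma_1\to1$, the stroke empties $a$ into $b$ in both systems.

Each protocol has finitely many strokes. We may therefore calculate with these limiting maps, and with initially empty states. They are approximated to any accuracy by finite rates and positive distributions, with arbitrarily small entropy production in the quasistatic strokes.

### B. Dissipative and quasistatic gates

A *gate* starts with state 2 empty, leaves a fraction $e^{-y}$ of the content of state 1 in place, and moves the rest to state 2. We need a gate whose exponents in the two systems satisfy
$$y^q=\kappa,\qquad y^p\ge\kappa(1+\epsilon/2), \tag{23}$$
where $\kappa\ge2$. It can be built in two ways.

The *dissipative gate* is a single stroke with $v_{21}=1-\zeta$, $v_{12}=\zeta=e^{-3\kappa}$, and $w=e^\theta v$. After a time $t_0$, the retained fraction is
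$$e^{-y(\theta)}=\zeta+(1-\zeta)\exp(-e^\theta t_0).$$
Choose $t_0$ so that $y(0)=\kappa$, which forces $t_0\ge\kappa$. Then $y'(\theta)=e^\theta t_0(1-\zeta e^{y})$ is positive, and it is at least $\kappa/2$ while $y\le2\kappa$. Hence Eq. (23) holds for $\theta=\epsilon$. The entropy produced is the drop of relative entropy with respect to $(\zeta,1-\zeta)$. It is at most $3\kappa(q_1+q_2)$.

The *quasistatic gate* uses one auxiliary state, initially empty. A quasistatic stroke with $\sigma_1=1/2$ and $\theta=\epsilon$ fills it from state 1, and a second stroke empties it into state 2. After $J$ repetitions, the retained fractions are $2^{-J}$ for $q$ and $(1+e^\epsilon)^{-J}$ for $p$. Since $1+e^\epsilon\ge2e^{\epsilon/2}$, Eq. (23) holds with $\kappa=J\ln2$.

### C. Nesting the gates

Start with all probability in state 1, and let $P_2$ be either gate. Define $P_{m+1}$ by repeating the following cycle $M_m$ times: run $P_m$, empty state 1 into state $m+1$, and empty state $m$ into state 1. By induction, $P_m$ leaves a fraction $e^{-y_m}$ in state 1 and the rest in state $m$, where
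$$y_{m+1}=M_m\,\psi(y_m),\qquad\psi(y)=-\ln(1-e^{-y}). \tag{24}$$

Let $N'\ge3$ be the last level. Choose the integers $M_m$ so that $y_m^q\in[\kappa,\kappa+1]$ for $m<N'$, and $y^q_{N'}\in[1,2]$. This is possible with $M_m\le\kappa e^{\kappa+1}+1$, because $e^{-y}\le\psi(y)\le1$ for $y\ge2$. The number of strokes is then at most $e^{C_N\kappa}$. After enlarging $C_N$, the same bound holds for the length and the entropy production.

Let $D_m=|\ln(y_m^p/y_m^q)|$. Equation (23) gives $D_2\ge\epsilon/3$. Since $(\ln\psi)'\le-1$, Eq. (24) gives
$$D_{m+1}\ge|y_m^p-y_m^q|\ge\frac\kappa2\min\{1,D_m\}.$$
Iterating this, and using $y^q_{N'}\in[1,2]$, we find
$$|p_1(\tau)-q_1(\tau)|\gtrsim\min\{1,\epsilon\kappa^{N'-2}\}. \tag{25}$$

With dissipative gates, we take $N'=N$ and $\kappa\asymp\ln\min\{L,\Sigma\}$. This realizes the second term of $G$. With quasistatic gates and $N\ge4$, we take $N'=N-1$ and $\kappa\asymp\ln L$. This realizes the first term, for any $\Sigma>0$.

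Whenever one of these choices is unavailable, the corresponding term of $G$ is bounded by a constant. It is then enough to keep $q$ uniform, with $v_{12}=v_{21}=w_{12}=1$, $w_{21}=e^\epsilon$, and all other rates zero. This costs no length or entropy, and gives $|p_1-q_1|\gtrsim\epsilon$ at long times.

Thus some protocol satisfying Eq. (4) has $|p_1-q_1|\gtrsim\min\{1,\epsilon G\}$. Since $T_{1/2}\ge(p_1-q_1)^2/4$, comparison with Eq. (21) gives the third main result. For all $N\ge3$, $0<\epsilon\le1$, $L\ge0$, and $\Sigma>0$,
$$\boxed{\ \sup T_{1/2}\asymp\min\{1,\epsilon^2G^2\}\ } \tag{26}$$
The supremum runs over all durations, common initial distributions, and rates satisfying Eqs. (2) and (4).

### D. Kullback-Leibler divergence and higher orders

For $N\ge4$, no such bound holds at $\alpha\ge1$. Put a small probability $\beta$ in state 1 and the rest in state 4. For $\kappa=2,3,\dots$ in turn, run the dissipative $P_3$, tuned to $y_3^q\in[\kappa,\kappa+1]$, and then empty state 3 into state 4.

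By Eqs. (23) and (24), $y_3^p\le(\kappa+1)e^{-\kappa\epsilon/2}$. These numbers are summable, so $p_1$ stays above a positive constant. In contrast, the reference probability entering round $\kappa$ is at most $\beta_\kappa=\beta e^{1-\kappa(\kappa-1)/2}$.

That round costs length and entropy at most $e^{C\kappa}\sqrt{\beta_\kappa}$. For its last stroke this follows from the integral in Eq. (22), which gives at most $\pi\sqrt{q_3}$. The total cost of any number of rounds is therefore $O(\sqrt\beta)$, while $q_1\to0$. Hence $D_{KL}(p\|q)$, and every $T_\alpha(p\|q)$ with $\alpha>1$, is unbounded for any fixed $\epsilon,L,\Sigma>0$.

## VI. Bounds on mutual information

### A. Weakly coupled sensor

Let $X$ be a random signal, which may be a whole history, and let $Y$ be the state of a sensor at time $\tau$. We assume that there is no feedback. Given $X=x$, the sensor starts from $q(0)$ and obeys a master equation whose rates $w^x$ satisfy Eq. (2). Denote its final distribution by $p^x$. The inequality $\ln u\le u-1$ gives
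$$I(X,Y)\le\sum_n\frac{\operatorname{Var}(p_n^X)}{\mathbb E\,p_n^X}. \tag{27}$$

By Eq. (21), the variable $\xi=(p_n^X)^{1/4}$ lies in an interval of length $b\lesssim\epsilon G$. Let $s\le1$ be its supremum. If $s\le2b$, the $n$th term in Eq. (27) is at most $s^4\le4b^2$. Otherwise $\xi\ge s/2$ and $\operatorname{Var}(\xi^4)\le4s^6b^2$, so that term is at most $64b^2$. In addition, $I(X,Y)\le\ln N$.

Conversely, let a fair bit select between the rates $v$ and $w$ of Sec. V C. Pinsker's inequality gives $I(X,Y)\ge(p_1-q_1)^2/2$. In the parameter range of Eq. (26), we conclude that
$$\sup I(X,Y)\asymp\min\{1,\epsilon^2G^2\}, \tag{28}$$
where the supremum now also runs over signals. Table 1 lists the main regimes.

**Table 1.** Order of the gain $G$ in Eqs. (26) and (28).

| States | Unlimited dissipation | $0<\Sigma\le1$ | $L\to\infty$ at fixed $\Sigma>0$ |
|---|---|---|---|
| $N=3$ | $\ln(e+L)$ | $1$ | $\ln(e+\Sigma)$ |
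| $N\ge4$ | $\ln^{N-2}(e+L)$ | $\ln^{N-3}(e+L)$ | unbounded |

### B. Application: minimal length and dissipation for sensing

Suppose that the sensor acquires information $I$, and put $Q=\sqrt I/\epsilon$. Equation (28) requires $G\gtrsim Q$. With $c>0$ depending only on $N$, it follows that
$$e+L\ge\exp\big(cQ^{1/(N-2)}\big). \tag{29}$$
For $N=3$, it also follows that
$$e+\Sigma\ge\exp(cQ). \tag{30}$$
For $N\ge4$, at least one of the following inequalities holds:
$$e+\Sigma\ge\exp\big(cQ^{1/(N-2)}\big),\qquad e+L\ge\exp\big(cQ^{1/(N-3)}\big). \tag{31}$$

These costs refer to the unperturbed sensor and exclude the device that drives it. For $\epsilon\le1/2$, any $w^x$ can serve as the reference, with $2\epsilon$ in place of $\epsilon$. Hence Eqs. (29)–(31), with a smaller $c$, also hold for the sensor under each realization of the signal. In particular, running a three-state sensor slowly cannot remove the exponential dissipation in Eq. (30).

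## VII. Conclusions

For a fixed number of states, two quantities determine how strongly time dependent Markov dynamics can amplify a small relative change of its rates. They are the statistical length and the entropy production of the reference system. The gain in Eq. (20) is sharp up to constants, both for Tsallis divergences of order $0<\alpha<1$ and for mutual information without feedback. At large length, an almost reversible system with $N+1$ states has the same order of gain as a freely dissipating system with $N$ states. The constants obtained here grow rapidly with $N$, and their optimal values are not determined. The Kullback-Leibler divergence for $N=3$ is also left open.

## Appendix A: Removing one support point

Fix $\delta\in(0,1]$, $\mu$, and $\Omega$. For probability distributions on $[0,1]$, write $\nu(f)=\int f\,d\nu$ and define
$$\omega(\nu,\nu')=\sup_f[\nu(f)-\nu'(f)],\qquad d(\nu,\nu')=\sup_{a\in\mathbb R}[\nu'(\chi_{\delta,a})-\nu(\chi_{\delta,a})],$$
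where $f$ ranges over convex 1-Lipschitz functions. Both quantities are nonnegative (for $d$, take $a=-1$ and $a=2$). Both obey the triangle inequality, and
$$d(\nu',\nu)\le\omega(\nu,\nu'). \tag{A1}$$

An *$N$-chain* is a sequence $(E_i,\nu_i)$, $i=0,\dots,M$, with the following properties:

- Each $E_i$ is a list $e_1(i)\le\dots\le e_N(i)$ of points of $[0,1]$, and the convex hulls of the lists grow with $i$.
- Each $\nu_i$ is a probability distribution on $E_i$ with mean at most $\mu$.
- The defects $\omega_i=\omega(\nu_{i-1},\nu_i)$ sum to at most $\Omega$.

We cut the chain into runs in which the points are separated by fixed levels. This is in the spirit of Sonin's barriers for martingales with finitely many values [18]. The mean-preserving spreading of mass used below is the balayage of [19].

**Claim A.** Let $N\ge3$. For every $N$-chain there exist indices $0=i_0<\dots<i_R=M$, sets $A_r\subset[0,1]$ of at most $N-1$ points, and an $(N-1)$-chain $(\tilde E_r,\tilde\nu_r)_{r=0}^R$, with two properties. First, for $i_{r-1}\le i<i_r$, every closed interval joining two distinct points of $E_i$ meets $A_r$. Second, the numbers $d_r=d(\nu_{i_{r-1}},\nu_{i_r})$ satisfy
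$$\sum_{r=1}^Rd_r\le2\sum_{r=1}^Rd(\tilde\nu_{r-1},\tilde\nu_r)+2\Omega. \tag{A2}$$

*Proof.* Given $i_{r-1}<M$, let $i_r$ be the first later index such that
$$e_k(s)>e_{k+1}(t)\quad\text{for some }k\text{ and some }s,t\in[i_{r-1},i_r]. \tag{A3}$$
If there is none, put $i_r=M$. The level $a_k=\max\{e_k(i):i_{r-1}\le i<i_r\}$ lies in $[e_k(i),e_{k+1}(i)]$ for all those $i$. Thus $A_r=\{a_1,\dots,a_{N-1}\}$ has the first property.

For $r<R$, take $k,s,t$ from Eq. (A3). Suppose that $s<t$; the case $t<s$ is its mirror image. Define the list of $N-1$ points
$$\tilde E_r=\{e_1(s),\dots,e_{k-1}(s),\,e_{k+1}(t),\dots,e_N(t)\}.$$
Its hull lies between the hulls of $E_s$ and $E_t$. Every atom of $\nu_s$ at or above $e_k(s)$ lies in $[e_{k+1}(t),e_N(t)]$. Split each such atom between its neighbors in $E_t$, preserving its mean. This gives a distribution $\tilde\nu_r$ on $\tilde E_r$.

Let $f$ be convex and 1-Lipschitz, and let $\hat f$ be its piecewise linear interpolation on $E_t$, extended linearly. Then $\hat f$ is also convex and 1-Lipschitz, and $\hat f\ge f$ on the hull of $E_t$. Therefore
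$$\nu_s(f)\le\tilde\nu_r(f)\le\nu_s(\hat f)\le\nu_t(f)+\omega(\nu_s,\nu_t).$$
Thus $\omega(\nu_s,\tilde\nu_r)=0$ and $\omega(\tilde\nu_r,\nu_t)\le\omega(\nu_s,\nu_t)$. In other words, replacing the steps from $s$ to $t$ by the passage through $\tilde\nu_r$ does not increase the total defect.

Let $\tilde\nu_0$ be the point mass at the mean of $\nu_0$, with $\tilde E_0$ consisting of that point. Let $\tilde\nu_R$ be the distribution on $\tilde E_R=\{0,1\}$ with the mean of $\nu_M$. Both lists are padded by repetition. By convexity, these two distributions add no defect. The triangle inequality now shows that $(\tilde E_r,\tilde\nu_r)$ is an $(N-1)$-chain.

Finally, put $\tilde\nu_{R+1}=\tilde\nu_R$. By Eq. (A1),
$$d_r\le\omega(\tilde\nu_{r-1},\nu_{i_{r-1}})+d(\tilde\nu_{r-1},\tilde\nu_{r+1})+\omega(\nu_{i_r},\tilde\nu_{r+1}).$$
The outer terms are at most the total defects of runs $r-1$ and $r+1$, and they vanish when these runs do not exist. Summing over $r$ gives Eq. (A2). ∎

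## Appendix B: Upper limit on the variation along a chain

**Claim B.** For $N\ge2$, every $N$-chain satisfies
$$\sum_{i=1}^Md(\nu_{i-1},\nu_i)\lesssim\ln^{N-2}(e/\delta)\,(\mu\lambda+\Omega). \tag{B1}$$

*Proof for $N=2$.* Write $E_i=\{b_i\le c_i\}$. Since $\chi_{\delta,a}$ is 1-Lipschitz, $d(\nu_{i-1},\nu_i)$ is at most the mean displacement in any transport of $\nu_{i-1}$ to $\nu_i$.

First split each atom between $b_i$ and $c_i$, preserving its mean. The resulting mass at $c_i$ is at most $\min\{1,\mu/c_i\}$. For each atom, the mean leftward and rightward displacements are equal, so the cost is at most
$$2(b_{i-1}-b_i)+2\min\{1,\mu/c_i\}(c_i-c_{i-1}).$$
Adjusting the mean to that of $\nu_i$ then costs at most $\omega_i$. Since $b_0\le\mu$ and $\int_0^1\min\{1,\mu/c\}\,dc=\mu\lambda$, the sum over $i$ is at most $4\mu\lambda+\Omega$.

*Induction step.* Let $N\ge3$, and take the runs of Claim A. For run $r$, define
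$$\Psi(x)=\sum_{a\in A_r}\int_{-1}^2\frac{\chi_{\delta,b}(x)}{\delta+|b-a|}\,db.$$
This is a positive combination of Huber functions with total weight $W\lesssim\ln(e/\delta)$. For $x\in[0,1]$ and each $a\in A_r$, it satisfies $\Psi''(x)\ge1/(\delta+|x-a|)$.

Fix $i_{r-1}<i<i_r$ and a real number $b$, and put $g=5\Psi-\chi_{\delta,b}$. Let $\Lambda$ be any triangular function of height one whose base joins two distinct points of $E_i$, a distance $l$ apart. The base meets $A_r$, and therefore
$$\int\Lambda g''\,dx\ge\frac{5l}{2(\delta+l)}-\min\Big\{\frac l{2\delta},2\Big\}\ge0. \tag{B2}$$

Let $\hat g$ be the piecewise linear interpolation of $g$ on $E_i$, extended linearly. Its change of slope at a node is an integral of the form (B2). Between nodes, $\hat g-g$ is a positive multiple of such an integral. Hence $\hat g$ is convex, and $\hat g\ge g$ on the hull of $E_i$, which contains $E_{i-1}$. As $\hat g$ is $(5W+1)$-Lipschitz,
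$$\nu_{i-1}(g)\le\nu_{i-1}(\hat g)\le\nu_i(g)+(5W+1)\omega_i.$$
Taking the supremum over $b$, we obtain
$$d(\nu_{i-1},\nu_i)\le5[\nu_i(\Psi)-\nu_{i-1}(\Psi)]+(5W+1)\omega_i. \tag{B3}$$

Let $\Omega_r$ be the total defect of the run. The brackets in Eq. (B3) telescope to at most $W\,d(\nu_{i_{r-1}},\nu_{i_r-1})$. By Eq. (A1), this last distance is at most $d_r+\Omega_r$. So is the distance $d(\nu_{i_r-1},\nu_{i_r})$ of the final step. Summing over the runs gives
$$\sum_id(\nu_{i-1},\nu_i)\lesssim\ln(e/\delta)\Big(\sum_rd_r+\Omega\Big).$$
Equation (A2) and the induction hypothesis give
$$\sum_rd_r\lesssim\ln^{N-3}(e/\delta)\,(\mu\lambda+\Omega), \tag{B4}$$
and Eq. (B1) follows. ∎

## Appendix C: Derivation of Eqs. (11) and (18)

Put $t_i=i\tau/M$. Let $E_i$ list the forecasts $h_k(t_i)$, and let $\nu_i$ give them the weights $q_k(t_i)$. By Sec. II C and Eq. (8), this is an $N$-chain. For any level $a$, Eq. (7) implies
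$$\int_{t_{i-1}}^{t_i}\sum_{nk}\varphi_{nk}B_a(h_k,h_n)\,dt\le\nu_i(\chi_{\delta,a})-\nu_{i-1}(\chi_{\delta,a})+2\epsilon\int_{t_{i-1}}^{t_i}V\,dt. \tag{C1}$$
All terms on the left are nonnegative. The rates are bounded, and $B_a$ is Lipschitz on $[0,1]^2$ uniformly in $a$. Hence, freezing the forecasts on the left at time $t_{i-1}$ causes an error whose sum over $i$ is $o(1)$ as $M\to\infty$.

First, for each $k$ take $a=h_k(t_{i-1})$, and keep only the jumps out of $k$. The identity $B_x(x,y)=\chi_\delta(y-x)$ gives, after summing over $k$ and $i$,
$$K_\delta\le N\Big[\sum_id(\nu_{i-1},\nu_i)+\Omega\Big]+o(1).$$
With Eq. (B1), this proves Eq. (11).

Second, for the steps $i_{r-1}<i\le i_r$, sum Eq. (C1) over $a\in A_r$. Any two distinct forecasts at time $t_{i-1}$ have one of these levels between them, so the last line of Eq. (10) applies to the balanced part of their flux. The levels are fixed within a run, and so the right side of Eq. (C1) telescopes. We obtain
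$$K_\delta^{\rm s}\le2(N-1)\Big[\sum_rd_r+\Omega\Big]+o(1).$$
With Eq. (B4), this proves Eq. (18).
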